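# Price of Rank Relaxation in ℓ₁-Penalized Joint Transmission Design: Projection Constants and the Limits of Additional Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—Precoders for noncoherent joint transmission can be designed by a semidefinite program that maximizes received power minus an entrywise $\ell_1$ penalty, under leakage and power constraints. This program ignores the limit $B$ on the number of streams per link. It can therefore profit from streams that the intended user cannot hear, because they cancel entries of the transmit covariance. The resulting loss is studied herein for unlimited fronthaul, $n_T$ transmit antennas, $n_R\le n_T$ receive antennas and $B\ge n_R$. It is measured by the least factor $\kappa$ such that, in every network, the $B$-stream optimum with penalty weight $\alpha$ is at least the relaxed optimum with weight $\kappa\alpha$.

For $B=n_R$, the factor is shown to equal the maximal relative projection constant of $n_R$-dimensional subspaces of complex $\ell_\infty^{n_T}$, and it is achieved by a deterministic local procedure. It is $1$ for $n_R=1$, and $(1+\sqrt3)/2$ for $n_R=2$, $n_T\ge4$. Additional streams do not remove the loss. For $n_R=2$, the factor stays bounded away from $1$ whenever $B\le n_T/640$. For $n_R\ge2$ and any fixed $B$, its supremum over $n_T$ is $\Omega(\sqrt{n_R}/\log^{5/2}n_R)$. That supremum is $O(\sqrt{n_R}/\log^2n_R)$ once $B$ exceeds a bound depending only on $n_R$.

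**Index Terms**—Expander graphs, joint transmission, projection constant, rank reduction, semidefinite relaxation, sparse precoding.

## I. INTRODUCTION

Joint transmission (JT) lets several transmission points (TPs) serve the same user equipment (UE). Every active link consumes fronthaul resources, so sparse precoders are preferred. Servetnyk and Fung [1] posed this design as a semidefinite program (SDP) and proposed a distributed algorithm for it. They replaced an $\ell_0$ penalty by the entrywise $\ell_1$ norm of each transmit covariance, removed the rank constraints, and extracted precoders by randomization. The loss caused by removing the rank constraints was not quantified.

Without the penalty, there is no loss when $B\ge n_R$. A UE with $n_R$ antennas hears at most $n_R$ streams from a TP, and deleting the others only lowers power and leakage. With the penalty, such a deletion can increase the cost. This raises a question: *how much of the relaxed optimum is owed to streams that the UE cannot hear, and can a bounded number of them recover it?*

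Existing results, summarized in Table I, do not answer this. The entrywise penalty was introduced for sparse principal component analysis (PCA) in [2] and was used for antenna selection in [3]. The rank reduction theorems of [4], [5] preserve a list of linear measurements, but give no bound on this penalty that is independent of $n_T$. For sparse PCA, [6] constructed a relaxation gap that grows with the dimension, and [7] gave sufficient conditions for a rank-one optimum. The closest work is [8], which showed that splitting an $n\times n$ positive semidefinite matrix into rank-one terms can inflate its $\ell_1$ norm by a factor of order at least $\sqrt n$. That problem concerns the whole matrix and charges each term separately. Here only the part heard by one UE must be kept, and streams may cancel one another.

**Table I.** Related guarantees.

| | Setting | Limitation for the present problem |
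|---|---|---|
| [4], [5] | Linear measurements | Entrywise penalty not controlled |
| [6] | Sparse PCA gap | Gap grows with dimension, no exact value |
| [7] | Sparse PCA tightness | One stream, no leakage constraints |
| [8] | Rank-one decompositions | No cancellation between terms |

The contributions of this work are as follows.

- For $B=n_R\le n_T$, the worst-case loss is identified exactly with a projection constant from Banach space theory. A deterministic recovery procedure achieves it.
- For $n_R=2$, even approximate tightness can require a number of streams linear in $n_T$, with only $O(n_T)$ UEs.
- When $n_T$ is unrestricted, the best guarantee obtainable from a bounded number of streams is determined up to a factor $O(\sqrt{\log n_R})$.

Section II gives the system model and Section III formulates the question. Sections IV and V treat $B=n_R$ and larger $B$. Section VI contains examples, and Section VII concludes. Proofs are in the Appendices.

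*Notations:* $|A|$ is the entrywise modulus, $\|A\|_1=\sum_{a,b}|A_{ab}|$ and $\langle A,E\rangle=\operatorname{tr}(A^HE)$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. $\mathbf I$ is the identity, $\mathrm j=\sqrt{-1}$, and $Y\preceq X$ means that $X-Y$ is positive semidefinite. The numbers $c_0,c_1,\dots$ are positive absolute constants.

## II. SYSTEM MODEL

The model is that of [1]. There are $Q$ TPs with $n_T$ antennas each and $I$ UEs with $n_R$ antennas each. TP $q$ reaches UE $i$ through the channel $\mathbf H_i^q\in\mathbb C^{n_R\times n_T}$. It uses a precoder $\mathbf F_i^q\in\mathbb C^{n_T\times B}$ with covariance $\mathbf Q_i^q=\mathbf F_i^q\mathbf F_i^{qH}$. Transmission is noncoherent, so powers from different TPs add.

Throughout, $n_R\le n_T$, $B\ge n_R$, and fronthaul capacity is unlimited. A *network* is any choice of $Q$, $I$, channels, power limits $P^q>0$ and leakage threshold $I_{th}>0$.

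## III. PROBLEM FORMULATION

### A. Price of Rank Relaxation

For $\alpha>0$, let $f_B^\star(\alpha)$ be the optimal value of

$$
\begin{aligned}
\max\quad&\sum_{i,q}\Big[\operatorname{tr}(\mathbf H_i^q\mathbf Q_i^q\mathbf H_i^{qH})-\alpha\|\mathbf Q_i^q\|_1\Big]\\
\text{s.t.}\quad&\sum_q\operatorname{tr}(\mathbf H_j^q\mathbf Q_i^q\mathbf H_j^{qH})\le I_{th}\quad(j\ne i),\\
&\sum_i\operatorname{tr}\mathbf Q_i^q\le P^q,\qquad \mathbf Q_i^q\succeq0,\qquad\operatorname{rank}\mathbf Q_i^q\le B .
\end{aligned}\tag{1}
$$

Let $f^\star(\alpha)$ be the value without the rank constraints. This relaxed problem is the SDP in [1, eq. (2)]. Both problems carry the $\ell_1$ penalty, so the passage from $\ell_0$ to $\ell_1$ is not assessed here.

**Definition 1.** The *price of rank relaxation* $\kappa(n_T,n_R,B)$ is the least $\kappa\ge1$ such that

$$f_B^\star(\alpha)\ge f^\star(\kappa\alpha)\tag{2}$$

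for every network and every $\alpha>0$.

Since $f^\star_B(\alpha)\le f^\star(\alpha)$, the price is $1$ exactly when the relaxation is always tight.

### B. Problem Reformulation

Let $X\succeq0$ be $n_T\times n_T$ and let $H\in\mathbb C^{n_R\times n_T}$. Call $Y$ a *$B$-stream reduction* of $(X,H)$ if

$$0\preceq Y\preceq X,\qquad YH^H=XH^H,\qquad\operatorname{rank}Y\le B.\tag{3}$$

Replacing $X$ by $Y$ preserves the received signal power and increases neither transmit power nor any leakage.

**Proposition 1.** *The price $\kappa(n_T,n_R,B)$ is the least $\kappa\ge1$ such that every pair $(X,H)$ has a $B$-stream reduction with $\|Y\|_1\le\kappa\|X\|_1$.*

See Appendix A for the proof. Padding $X$ and $H$ with zeros shows that the price is nondecreasing in $n_T$.

## IV. PRECODER RECOVERY WITH $n_R$ STREAMS

The maximal relative projection constant $\lambda(r,N)$ is the least number such that every $r$-dimensional subspace of complex $\ell_\infty^N$ is the range of a projection of at most that norm. Three known results are used.

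First, the Chalmers–Lewicki formula [10], [11] states that

$$\lambda(r,N)=\max\Big\{\sum_{a,b}t_at_b|U^HU|_{ab}:\ t\in\mathbb R_+^N,\ \|t\|=1,\ U\in\mathbb C^{r\times N},\ UU^H=\mathbf I\Big\}.\tag{4}$$

Second, by [11], [12],

$$\lambda(r,N)\le\frac rN\Big(1+\sqrt{(N-1)(N-r)/r}\Big),\tag{5}$$

with equality if and only if $\mathbb C^r$ contains an equiangular tight frame of $N$ vectors. Third, [13] shows that for all $N$,

$$\lambda(r,N)\le\frac{1+(r-1)\sqrt{r+1}}{r}\le\sqrt r.\tag{6}$$

Algorithm 1 solves the SDP with an inflated weight and then discards the unheard streams. Its extraction step is the standard Schur-complement construction, whose rank-one form is used, for example, in [9].

> **Algorithm 1:** Deterministic precoder recovery.
>
> 1. *Relaxed design:* Solve the SDP with weight $\lambda(n_R,n_T)\,\alpha$.
> 2. *Local factorization:* For each link, put $X=\mathbf Q_i^q$. Find $E\in\mathbb C^{n_T\times n_R}$ with orthonormal columns whose range contains that of $X^{1/2}\mathbf H_i^{qH}$.
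> 3. *Output:* $\mathbf F_i^q=X^{1/2}E$.

Steps 2 and 3 cost $O(n_T^3)$ operations per link and need no messages between TPs.

**Theorem 1.** *Exact price.* For all $n_R\le n_T$,

$$\kappa(n_T,n_R,n_R)=\lambda(n_R,n_T).$$

The output of Algorithm 1 is feasible for (1), with objective at least $f^\star(\lambda(n_R,n_T)\alpha)$. No smaller factor is valid in (2), even for networks with one TP and $2n_R(n_T+1)+1$ UEs.

See Appendix B for the proof.

By (4), $\lambda(1,N)=\lambda(N,N)=1$, and both $\lambda(r,N+1)$ and $\lambda(r+1,N+1)$ are at least $\lambda(r,N)$. By (5), $\lambda(2,3)=4/3$. Hence, with $n_R$ streams, the relaxation is tight in every network if and only if $n_R=1$ or $n_R=n_T$.

## V. EXTENSION TO ADDITIONAL STREAMS

One might expect that keeping a large but fixed number of unheard streams brings the price close to $1$. This fails already for two receive antennas.

**Theorem 2.** *Linearly many streams can be necessary.* If $2\le B\le n_T/640$, then

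$$\kappa(n_T,2,B)\ge1+c_1 .$$

The bound holds even if (2) is required only for networks with one TP and $5n_T+5$ UEs.

For large $n_R$, additional streams do improve on the bound $\sqrt{n_R}$, but only by logarithmic factors.

**Theorem 3.** *Gain from additional streams.* If $n_R\ge2$ and $B\ge\exp(c_2n_R\log^2n_R)$, then for every $n_T$,

$$\kappa(n_T,n_R,B)\le c_2\frac{\sqrt{n_R}}{\log^2n_R}.$$

**Theorem 4.** *Limit of the gain.* For every $n_R\ge2$ and every $B\ge n_R$, if $n_T$ is large enough in terms of $n_R$ and $B$, then

$$\kappa(n_T,n_R,B)\ge c_3\frac{\sqrt{n_R}}{\log^{5/2}n_R}.$$

These theorems are proved in Appendices C, D and E. Their constants are not optimized, and the networks behind Theorem 4 have very many antennas and UEs.

## VI. NUMERICAL EXAMPLES

Table II follows from Theorem 1, (5), (6) and known equiangular tight frames [13].

**Table II.** Exact price for $B=n_R$.

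| $n_R$ | $n_T$ | $\kappa$ |
|---|---|---|
| 1 | any | $1$ |
| 2 | $3$ | $4/3$ |
| 2 | $\ge4$ | $(1+\sqrt3)/2\approx1.366$ |
| 3 | $\ge9$ | $5/3$ |
| 4 | $\ge16$ | $(1+3\sqrt5)/4\approx1.927$ |

The antenna configuration simulated in [1] is $n_T=4$, $n_R=2$. An extremal pair for it is $X=\mathbf I$ together with a channel $H$ such that

$$H^HH=P=\frac12\mathbf I+\frac{\mathrm j}{2\sqrt3}\begin{bmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{bmatrix}.$$

Here $P$ is a rank-two projection, and it is the only two-stream reduction. Its penalty is $2+2\sqrt3$. Adding the two unheard streams $\mathbf I-P$ lowers the penalty to $4$.

The loss also appears in a small explicit network. Take one TP with power limit $4$, and give UE 1 this channel. Let each of four further UEs hear one distinct antenna with power gain $0.1$. Put $I_{th}=0.1$ and $\alpha=0.4$.

Only UE 1 is worth serving, and its covariance satisfies $Y_{aa}\le1$. With $s=\operatorname{tr}Y$, the objective is at most

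$$0.1\,s-0.11\sum_{a\ne b}|Y_{ab}|.$$

Thus $f^\star=0.4$, attained at $Y=\mathbf I$. If $\operatorname{rank}Y\le2$, then $\sum_{a\ne b}|Y_{ab}|\ge\|Y\|_F^2-s\ge s^2/2-s$. It follows that $f_2^\star=0.2$, attained by using two antennas. Half of the relaxed value is unattainable with two streams.

## VII. CONCLUSION

With $n_R$ streams per link and unlimited fronthaul, the price of rank relaxation in $\ell_1$-penalized JT design is a maximal relative projection constant. When $n_R\ge2$ and $n_T$ is unrestricted, no fixed number of streams makes the relaxation tight, and the improvement over $\sqrt{n_R}$ is at most polylogarithmic.

A factor $\sqrt{\log n_R}$ remains between Theorems 3 and 4. The case $B<n_R$ is not covered. Neither is the fronthaul constraint of [1], which bounds rates from above and can be violated when interference decreases.

## APPENDIX A: BASIC RELATIONS AND PROOF OF PROPOSITION 1

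In all appendices, $r=n_R$.

*Extraction.* Let $Z\succeq0$, and let $P$ be an orthogonal projection whose range contains that of $Z^{1/2}G$. Then

$$Y=Z^{1/2}PZ^{1/2}\quad\text{satisfies}\quad0\preceq Y\preceq Z,\quad YG=ZG.\tag{7}$$

If $G^HZG$ is invertible, the smallest such $P$ gives $Y=ZG(G^HZG)^{-1}G^HZ$.

*Expansion.* For a prime $p\ge5$, let $\mathbb P=\mathbb F_p\cup\{\infty\}$ and $m=p+1$. Define permutations of $\mathbb P$ by

$$\tau_1(\xi)=\xi+2,\qquad\tau_2(\xi)=\xi/(2\xi+1).$$

By Selberg's theorem, the Cayley graphs of $SL_2(\mathbb F_p)$ for the two corresponding matrices form an expander family [14]. The group acts transitively on ordered pairs of distinct points of $\mathbb P$, so the graphs of this action are expanders too. Applying the edge expansion bound to level sets gives the following standard form. For every complex function $\phi$ on these pairs, with mean $\bar\phi$,

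$$\sum_{\xi\ne\xi'}|\phi(\xi,\xi')-\bar\phi|\le c_0\sum_{s=1}^2\sum_{\xi\ne\xi'}|\phi(\xi,\xi')-\phi(\tau_s\xi,\tau_s\xi')|.\tag{8}$$

Permutations are identified with their matrices below.

**Lemma 1.** *Fix a nonzero $X\succeq0$, a channel $H$ and a finite set $\mathcal G\subset\mathbb C^{n_T}$. Suppose (2) holds for all $\alpha$ and all networks with one TP and $1+2r(n_T+1)+|\mathcal G|$ UEs. Then some $Y\succeq0$ of rank at most $B$ satisfies*

$$\|Y\|_1\le\kappa\|X\|_1,\qquad YH^H=XH^H,\qquad g^HYg\le g^HXg\quad(g\in\mathcal G).$$

*Proof.* Let $h_1,\dots,h_r$ be the columns of $H^H$. Choose $2n_T+1$ vectors $u_l$ that span $\mathbb C^{n_T}$ over $\mathbb R$ and sum to zero.

Fix an integer $n\ge1$. Set $I_{th}=1$ and $P^1=\operatorname{tr}X$. For each vector $g$ among the $h_k$, the $h_k+u_l/n$ and the members of $\mathcal G$, create a UE. Its channel has first row $g^H/\sqrt{g^HXg+n^{-3}}$ and all other rows zero. Choose $\alpha$ larger than the squared norms of all these channels, and give UE 1 the channel $n\sqrt\alpha H$.

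Serving a UE other than UE 1 contributes a nonpositive amount. Hence some optimum of (1) uses only the covariance $Y_n$ of UE 1. With $E_n=X-Y_n$, the leakage constraints read $g^HE_ng\ge-n^{-3}$. Since $X$ is feasible for the relaxed problem, (2) gives

$$n^2\sum_kh_k^HE_nh_k+\|Y_n\|_1\le\kappa\|X\|_1.$$

It follows that $\|Y_n\|_1\le\kappa\|X\|_1+r/n$ and $h_k^HE_nh_k=O(n^{-2})$. Expanding the constraint for $h_k+u_l/n$ then yields $\operatorname{Re}(u_l^HE_nh_k)\ge-O(1/n)$.

Let $Y$ be a limit point of $(Y_n)$. The numbers $\operatorname{Re}(u_l^H(X-Y)h_k)$ are nonnegative and sum to zero over $l$, so they vanish. Thus $(X-Y)h_k=0$. The other properties pass to the limit. $\square$

*Proof of Proposition 1.* Suppose reductions with factor $\kappa$ always exist. Applying them to every link of a relaxed optimum with weight $\kappa\alpha$ proves (2).

Conversely, suppose (2) always holds. The case $X=0$ is trivial. Otherwise apply Lemma 1 to the initial segments of a dense sequence in $\mathbb C^{n_T}$. Any limit point of the resulting matrices satisfies (3) and $\|Y\|_1\le\kappa\|X\|_1$. $\square$

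## APPENDIX B: PROOF OF THEOREM 1

*Upper bound.* Algorithm 1 returns the covariance $Y=X^{1/2}PX^{1/2}$, where $P=EE^H$ has rank $r$. By (7), it satisfies (3). It remains to show that $\|Y\|_1\le\lambda(r,n_T)\|X\|_1$.

Define

$$t_a=\Big(\sum_b|X_{ab}|\Big)^{1/2},\qquad D=\operatorname{Diag}(t).\tag{9}$$

Then $\|t\|^2=\|X\|_1$, and $X\preceq D^2$ by diagonal dominance. Hence $X^{1/2}=DR$ for some $R$ with $\|R\|\le1$.

Choose a Hermitian $S$ with unit diagonal, $|S_{ab}|\le1$ and $\operatorname{tr}(SY)=\|Y\|_1$. Let $A=DSD$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and note that $\operatorname{tr}A=\|X\|_1$. By von Neumann's trace inequality,

$$\operatorname{tr}(AK)\le\sum_{k\le s}\max(\mu_k,0)\quad\text{if }0\preceq K\preceq\mathbf I,\ \operatorname{rank}K\le s.\tag{10}$$

If $\mu_r\ge0$, then (10) with $K=RPR^H$ gives $\|Y\|_1\le\sum_{k\le r}\mu_k$.

If $\mu_r<0$, apply (10) to $-A$ and $K=R(\mathbf I-P)R^H$, which has rank at most $n_T-r$. This gives the same bound:

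$$\|Y\|_1=\operatorname{tr}(SX)-\operatorname{tr}(AK)\le\operatorname{tr}A-\sum_{k>r}\mu_k=\sum_{k\le r}\mu_k.$$

Let $P'$ be the projection onto $r$ leading eigenvectors of $A$. By (4),

$$\sum_{k\le r}\mu_k=\operatorname{tr}(AP')\le\sum_{a,b}t_at_b|P'_{ab}|\le\lambda(r,n_T)\|X\|_1.$$

*Lower bound.* Take $t$ and $U$ as in (4), with all $t_a>0$. Put $D=\operatorname{Diag}(t)$, $X=D^2$ and $H=UD^{-1}$, so that $\|X\|_1=1$. Let $Y$ be given by Lemma 1 with $\mathcal G=\emptyset$ and $B=r$.

The matrix $YH^H=DU^H$ has rank $r$, so $Y=DU^HMUD$ for some $r\times r$ matrix $M$. Moreover $M=HYH^H=\mathbf I$. Therefore

$$\kappa\ge\|Y\|_1=\sum_{a,b}t_at_b|U^HU|_{ab}.$$

Taking the supremum over $t$ and $U$ completes the proof. $\square$

## APPENDIX C: PROOF OF THEOREM 2

The covariance below contains exact cancellations. A low-rank matrix can imitate them only by being nearly invariant under an expander, and the channel rules this out.

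*Construction.* By Bertrand's postulate, choose $p$ with $n_T/32\le m\le n_T/16$. Then $B\le m/20$. For $1\le i<j\le4$, let $\sigma_{ij}=\mathbf I$, except that $\sigma_{23}=\tau_1$ and $\sigma_{24}=\tau_2$. Put $\epsilon=1/100$.

Let $W$ be the $16m\times4m$ matrix that maps $x=(x_1,\dots,x_4)\in(\mathbb C^{\mathbb P})^4$ to $x$ followed by the twelve vectors $\epsilon(x_i\pm\sigma_{ij}x_j)$. Set $X=WW^H$, padded with zeros to size $n_T$.

Divide the first $4m$ antennas into five classes: two equal halves of block 1, and blocks 2, 3 and 4. Assign to the classes the unit row vectors

$$(1,0),\quad(0,1),\quad(1,1)/\sqrt2,\quad(1,-1)/\sqrt2,\quad(1,\mathrm j)/\sqrt2.$$

Their mutual inner products have modulus at most $1/\sqrt2$. Let row $a$ of $G\in\mathbb C^{4m\times2}$ be the vector of the class of $a$, and put $H=[G^H\ \ 0]$.

Apply Lemma 1 with $\mathcal G$ consisting of a basis of $\ker X$ and the first $4m$ coordinate vectors. Then $|\mathcal G|=n_T$, so $5n_T+5$ UEs are used. The resulting matrix is $Y=WTW^H$, where

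$$T\succeq0,\qquad T_{aa}\le1,\qquad\operatorname{rank}T\le B,\qquad TG=G.$$

*Cost of $Y$.* Write $T=T^\circ+T'$, where $T^\circ$ keeps the entries whose two indices lie in the same class. Since $\operatorname{tr}(G^HTG)=4m$,

$$4m\le\|T^\circ\|_1+\|T'\|_1/\sqrt2.\tag{11}$$

Each column of $|W|$ sums to $1+6\epsilon$. Thus the entries of $WT'W^H$ outside its leading $4m\times4m$ block have total modulus at most $((1+6\epsilon)^2-1)\|T'\|_1$. Inside that block, $T^\circ$ and $T'$ have disjoint supports. Hence

$$\|Y\|_1\ge\|WT^\circ W^H\|_1+0.87\|T'\|_1.\tag{12}$$

The matrix $T^\circ$ is block diagonal, with $m\times m$ blocks $T_1,\dots,T_4$. Each $m\times m$ block of $WT^\circ W^H$ involves at most one $T_i$, except for four blocks per pair $i<j$. These are $\epsilon^2(T_i\pm\sigma_{ij}T_j\sigma_{ij}^H)$, with each sign occurring twice. Applying $|a+b|+|a-b|\ge|a|+|b|+\big||a|-|b|\big|$ to them gives

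$$\|WT^\circ W^H\|_1\ge w\|T^\circ\|_1+2\epsilon^2\mathcal E,\tag{13}$$

where

$$w=(1+6\epsilon)^2-6\epsilon^2=1.123,\qquad\mathcal E=\sum_{i<j}\big\||T_i|-\sigma_{ij}|T_j|\sigma_{ij}^H\big\|_1.$$

For $T^\circ=\mathbf I$, (13) is an equality with $\mathcal E=0$. Thus $\|X\|_1=4mw$.

*Use of expansion.* The terms of $\mathcal E$ with $i=1$ give $\|T^\circ\|_1\le4\|T_1\|_1+\mathcal E$. The triangles $123$ and $124$ give

$$\big\||T_1|-\tau_s|T_1|\tau_s^H\big\|_1\le\mathcal E\qquad(s=1,2).$$

Let $\phi$ be the off-diagonal part of $|T_1|$. It is nonnegative and vanishes on at least half of the pairs, so $\sum|\phi-\bar\phi|\ge\sum\phi$. By (8), $\|T_1\|_1\le\operatorname{tr}T+2c_0\mathcal E$. Consequently

$$\|T^\circ\|_1\le4\operatorname{tr}T+(8c_0+1)\mathcal E.$$

Put $\delta=2\epsilon^2/(8c_0+1)$. Since $(w+\delta)/\sqrt2<0.87$, combining the last bound with (11)–(13) yields

$$\|Y\|_1\ge4m(w+\delta)-4\delta\operatorname{tr}T.$$

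All entries of $T$ have modulus at most $1$, so $(\operatorname{tr}T)^2\le B\|T\|_F^2\le B\|Y\|_1$. If $\|Y\|_1\le5m$, then $\operatorname{tr}T\le m/2$, and so $\|Y\|_1\ge4mw+2m\delta$. This inequality is trivial if $\|Y\|_1>5m$. Therefore $\kappa\ge1+\delta/(2w)$. $\square$

## APPENDIX D: PROOF OF THEOREM 3

A polynomial filter first captures the large eigenvalues of a normalized covariance, and (7) is then applied to the remainder. The rank is controlled by a change of density and averaging over a partition, as in the local theory of $L_p$ spaces [15].

*Normalization.* Delete the zero rows and columns of $X$, and scale so that $\|X\|_1=1$. With $t$ and $D$ from (9), put $C=D^{-1}XD^{-1}$. Then $|C|t=t$ and $t>0$. Hence $|C|$ has spectral norm $1$, and $0\preceq C\preceq\mathbf I$.

Choose $G$, with at most $r$ columns, such that $G^HCG=\mathbf I$ and the range of $DH^H$ lies in $\operatorname{range}G+\ker C$. If no column is needed, take $Y=0$. Otherwise it suffices to find $Y'$ of rank at most $B$ with

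$$0\preceq Y'\preceq C,\qquad Y'G=CG,\qquad t^T|Y'|t=O(\sqrt r/\log^2r),$$

because $Y=DY'D$ then satisfies (3) and $\|Y\|_1=t^T|Y'|t$. Put $F=CG$, so that $\|F\|\le1$.

*Filter.* Let $k=2+\lfloor\frac14\log_{10}r\rfloor$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Define

$$\psi(x)=k^{-2}+(1-k^{-2})\frac{1-\mathsf T_k(1-2x)}{2k^2x}=1-\sum_{j=1}^{k-1}q_jx^j.$$

At $x=\sin^2\theta$, the fraction is the Fejér kernel $\sin^2(k\theta)/(k\sin\theta)^2$. Hence on $[0,1]$,

$$k^{-2}\le\psi(x)\le1,\qquad x\psi(x)\le2k^{-2}.\tag{14}$$

The coefficients of $\mathsf T_k(1-2x)$ alternate in sign, so

$$\sum_j|q_j|2^{j+1}\le\mathsf T_k(5)\le10^k.\tag{15}$$

*Partition.* Let $g_1,\dots,g_\nu$ be the columns of $F,CF,\dots,C^{k-2}F$. Then $\nu\le rk$ and $\|g_l\|\le1$. Define

$$w=\sum_{j\ge0}2^{-j}|C|^j\Big(t+\frac1\nu\sum_l|g_l|\Big).$$

Then $\|w\|\le4$, and entrywise $w\ge t$, $|C|w\le2w$ and $|g_l|\le\nu w$.

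Put $\epsilon=(4k^310^k\sqrt r)^{-1}$. Partition the antennas into at most $(4\nu/\epsilon)^{2\nu}$ cells, on each of which every ratio $g_l(a)/w(a)$ varies by at most $\epsilon$. Let $\Pi$ be the orthogonal projection onto the span of the restrictions of $w$ to the cells. Its entries are nonnegative, $\Pi w=w$, and $\|g_l-\Pi g_l\|\le4\epsilon$.

*First part of $Y'$.* Define

$$Y_1=\sum_jq_j(C\Pi)^jC,\qquad Z=C-Y_1=C^{1/2}\psi(C^{1/2}\Pi C^{1/2})C^{1/2}.$$

By (14), $Y_1\succeq0$ and $Z\succeq k^{-2}C$. Also $\operatorname{rank}Y_1\le\operatorname{rank}\Pi$. By (15),

$$t^T|Y_1|t\le w^T|Y_1|w\le16\cdot10^k.$$

*Second part of $Y'$.* Let $Z_0=C\psi(C)$, so that $0\preceq Z_0\preceq2k^{-2}\mathbf I$. Telescoping gives $(Z_0-Z)G=C\Gamma$, where

$$\Gamma=\sum_jq_j\sum_{i=0}^{j-1}(\Pi C)^{j-1-i}(\Pi-\mathbf I)C^iF.$$

Here $\|\Gamma\|\le10^k\cdot k\cdot4\epsilon\sqrt r=k^{-2}$. Thus both $(Z_0-Z)G$ and $G^H(Z_0-Z)G=F^H\Gamma$ have norm at most $k^{-2}$.

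For a unit vector $y$, put $\rho=y^HG^HZGy\ge k^{-2}$. Then

$$\|Z_0Gy\|^2\le2k^{-2}(\rho+k^{-2})\le4\rho/k^2,$$

and hence $\|ZGy\|\le3\sqrt\rho/k$. Therefore $Y_2=ZG(G^HZG)^{-1}G^HZ$ has spectral norm at most $9/k^2$. Its rank is at most $r$, so

$$t^T|Y_2|t\le\|Y_2\|_F\le9\sqrt r/k^2.$$

By (7), $Y'=Y_1+Y_2$ satisfies $0\preceq Y'\preceq C$ and $Y'G=CG$. Its cost is at most $1600r^{1/4}+9\sqrt r/k^2=O(\sqrt r/\log^2r)$. Its rank is at most $r+(4\nu/\epsilon)^{2\nu}=\exp(O(r\log^2r))$. $\square$

## APPENDIX E: PROOF OF THEOREM 4

Two matrices are combined. The first, $V$, has a square in which almost all terms cancel, while low-rank matrices with the required structure cannot reproduce this cancellation. It uses the Jordan–Wigner signing of the hypercube, also used in [16]. The second, $C$, is sparse but has a dense inverse. It is a Feynman-type clock construction, as in [17], applied to the fast Walsh–Hadamard transform.

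### A. A Matrix with Nearly Vanishing Square

Let $d=3n\ge6$ and $\Omega=\{0,1\}^d\times\mathbb P^n$. On the first factor, define $\Gamma_je_z=(-1)^{z_1+\dots+z_{j-1}}e_{z'}$, where $z'$ is $z$ with bit $j$ flipped. These are symmetric, pairwise anticommuting involutions.

On $\mathbb P$, define the involutions

$$\sigma_0(\xi)=-\xi,\qquad\sigma_1(\xi)=1-\xi,\qquad\sigma_2(\xi)=\xi/(\xi-1).$$

They satisfy $(\sigma_s\sigma_0)^2=\tau_s$ for $s=1,2$.

Index $j$ by pairs $(i,s)$ with $1\le i\le n$ and $s\in\{0,1,2\}$, and call $i$ the *group* of $j$. A superscript $(i)$ denotes action on the $i$th copy of $\mathbb P$. Put

$$S_j=\Gamma_j\otimes\sigma_s^{(i)},\qquad V=\frac1d\sum_jS_j.$$

Each $S_j$ is a symmetric signed permutation matrix. Those from different groups anticommute, so at most $3d$ terms survive in $V^2$. Hence

$$\|V\|_1\le|\Omega|,\qquad\|V^2\|_1\le3|\Omega|/d.\tag{16}$$

Take $b$ with $d^7<2^b\le2d^7$. Greedily choose $\gamma_1,\dots,\gamma_d\in\mathbb F_2^b$ so that no nonempty set of at most eight of them sums to zero. Let $\varepsilon:\mathbb P\to\{\pm1\}$ have sum zero. For $x=(z,\xi_1,\dots,\xi_n)\in\Omega$, put

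$$\gamma(x)=\sum_jz_j\gamma_j,\qquad\chi(x)=\prod_i\varepsilon(\xi_i).$$

Define $\Lambda_{xy}=\chi(x)\chi(y)$ if $\gamma(x)=\gamma(y)$, and $\Lambda_{xy}=0$ otherwise. Let $\Delta_iE$ keep those entries of $E$ whose row and column have the same $\xi_i$.

**Lemma 2.** *Every complex matrix $E$ indexed by $\Omega$ satisfies*

$$|\langle\Lambda,E\rangle|\le c_4\Big(\|VEV\|_1+\frac{\|E\|_1}d\Big)+\frac{\|E\|_1}p+\frac1n\sum_i\|\Delta_iE\|_1.$$

*Proof.* Call $\gamma(x)+\gamma(y)$ the *type* of entry $(x,y)$, and let $E_\delta$ be the part of $E$ of type $\delta$. Then $S_lE_\delta S_{l'}$ has type $\delta+\gamma_l+\gamma_{l'}$.

Consider the entries of $d^2VEV$ of the types $\gamma_j+\gamma_{j'}$ with $j<j'$. These types are distinct and nonzero. The contribution of $E_0$ to such a type is $S_jE_0S_{j'}+S_{j'}E_0S_j$.

A part $E_\delta$ with $\delta\ne0$ contributes only through solutions of $\gamma_j+\gamma_{j'}+\gamma_l+\gamma_{l'}=\delta$. The set of indices occurring an odd number of times in a solution is determined by $\delta$, and it has size two or four. Hence there are at most $12d$ solutions, and

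$$\mathcal S:=\sum_{j<j'}\|S_jE_0S_{j'}+S_{j'}E_0S_j\|_1\le d^2\|VEV\|_1+12d\|E\|_1.\tag{17}$$

For a signed permutation $g$, put $\rho(g)=\|E_0-gE_0g^{-1}\|_1$. Then $\rho(gh)\le\rho(g)+\rho(h)$ and $\rho(g^{-1})=\rho(-g)=\rho(g)$. If $j$ and $j'$ lie in different groups, their term in $\mathcal S$ equals $\rho(S_jS_{j'})$. This is seen by multiplying on the left by $S_j$ and on the right by $S_{j'}$.

For $j'$ outside group $i$ and $s=1,2$,

$$\big[(S_{(i,s)}S_{j'})(S_{j'}S_{(i,0)})\big]^2=-\tau_s^{(i)}.$$

Thus $\rho(\tau_1^{(i)})+\rho(\tau_2^{(i)})\le4\sum_{s=0}^2\rho(S_{(i,s)}S_{j'})$. Averaging over $i$ and $j'$ gives

$$\frac1n\sum_i\big[\rho(\tau_1^{(i)})+\rho(\tau_2^{(i)})\big]\le\frac{8\mathcal S}{n(d-3)}\le\frac{48\mathcal S}{d^2}.\tag{18}$$

Now fix $i$, and let $\chi'$ be $\chi$ without its $i$th factor. Let $\phi(\xi,\xi')$ be the sum of $\chi'(x)\chi'(y)(E_0)_{xy}$ over all $x,y$ whose $i$th points of $\mathbb P$ are $\xi,\xi'$. Then

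$$\langle\Lambda,E\rangle=\sum_{\xi,\xi'}\varepsilon(\xi)\varepsilon(\xi')\phi(\xi,\xi').$$

This sum has three parts.

- The terms with $\xi=\xi'$ contribute at most $\|\Delta_iE\|_1$.
- On distinct pairs, the mean $\bar\phi$ contributes at most $m|\bar\phi|\le\|E\|_1/p$, because $\sum_{\xi\ne\xi'}\varepsilon(\xi)\varepsilon(\xi')=-m$.
- By (8), $\phi-\bar\phi$ contributes at most $c_0[\rho(\tau_1^{(i)})+\rho(\tau_2^{(i)})]$.

Averaging over $i$ and using (17) and (18) proves the lemma. $\square$

### B. A Sparse Matrix with Dense Inverse

Let $k\ge1$, $M=2^k$, and let $\mathsf H$ be the orthogonal $2\times2$ Hadamard matrix. Define $M\times M$ orthogonal matrices

$$U_t=\begin{cases}\mathbf I,&1\le t\le k,\\ \mathsf H^{\otimes(t-k)}\otimes\mathbf I,&k<t\le2k,\\ \mathsf H^{\otimes k},&2k<t\le3k.\end{cases}$$

Let $L$ be the $3k\times3k$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. For $s\le t$,

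$$0<(L^{-1})_{ts}=\frac{s(3k+1-t)}{3k+1}\le k.$$

Let $C$ have blocks $L_{ts}U_tU_s^T$. It is positive definite, and its inverse has blocks $(L^{-1})_{ts}U_tU_s^T$. The row sums of $|C|$ are at most $2+2\sqrt2<5$. Those of $|C^{-1}|$ are at most $\beta:=3k^2\sqrt M$.

Let $Z$ have blocks $\sqrt M\,U_tU_s^T$ for $t>2k$ and $s\le k$, and zero blocks elsewhere. Its entries lie in $\{0,\pm1\}$, and

$$\langle Z,C^{-1}\rangle=M^{3/2}\frac{(k(k+1)/2)^2}{3k+1}\ge\frac{M^{3/2}k^3}{12}.\tag{19}$$

The matrix $J=C^{-1}ZC^{-1}$ has blocks $\sqrt M\,a_tb_sU_tU_s^T$. Here $a$ and $b$ are $L^{-1}$ applied to the indicators of the last $k$ and first $k$ indices, so $0\le a_t,b_s\le k^2$.

### C. Covariance and Channel

Take $d=\beta^2=9k^4M$ and a prime $p>\beta^2B$. Put $N=3kM|\Omega|$. With $n_T=2N$, define

$$W=\begin{bmatrix}\mathbf I\\C^{-1}\otimes V\end{bmatrix},\qquad X=W(C\otimes\mathbf I)W^H=\begin{bmatrix}C\otimes\mathbf I&\mathbf I\otimes V\\\mathbf I\otimes V&C^{-1}\otimes V^2\end{bmatrix}.$$

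By (16), $\|X\|_1\le(7+3\beta/d)N\le8N$.

Let $u_{t,l}$ be row $l$ of $U_t$. To the index $(t,l,x)$, attach the real unit vector $v=\chi(x)\,u_{t,l}\otimes e_{\gamma(x)}$. The entry of $J\otimes\Lambda$ between $(t,l,x)$ and $(s,l',y)$ is then $\sqrt M\,a_tb_s\langle v,v'\rangle$. There are at most $12kMd^7=2^{O(k)}$ distinct vectors $v$, regardless of $p$.

The Johnson–Lindenstrauss lemma [18] maps any $\nu\ge2$ unit vectors into $\mathbb R^r$ with all inner products preserved to within $\theta\in(0,1)$, provided $r$ is at least a constant times $\theta^{-2}\log\nu$. Take $\theta=(\sqrt Mk^4)^{-1}$. If

$$r\ge c_52^kk^9,\tag{20}$$

this gives real $N\times r$ matrices $G_1,G_2$ such that

$$J\otimes\Lambda=G_1G_2^T+R,\qquad\max_{a,b}|R_{ab}|\le1.\tag{21}$$

Set $H=[G_2^T\ \ 0]$.

### D. Cost of a Reduction

Let $Y$ satisfy (3). Its range lies in that of $W$, so $Y=WTW^H$ with

$$0\preceq T\preceq C\otimes\mathbf I,\qquad\operatorname{rank}T\le B,\qquad TG_2=(C\otimes\mathbf I)G_2.$$

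By (21) and the last identity,

$$|\langle J\otimes\Lambda,\,T-C\otimes\mathbf I\rangle|=|\langle R,\,T-C\otimes\mathbf I\rangle|\le\|Y\|_1+5N.$$

Also $\langle J\otimes\Lambda,C\otimes\mathbf I\rangle=\langle Z,C^{-1}\rangle|\Omega|$. Hence (19) gives

$$|\langle J\otimes\Lambda,T\rangle|\ge\frac{\sqrt Mk^2}{36}N-\|Y\|_1-5N.\tag{22}$$

For an upper bound on the same quantity, put $\tilde T=(C^{-1}\otimes\mathbf I)T(C^{-1}\otimes\mathbf I)$. Then $\langle J\otimes\Lambda,T\rangle=\langle Z\otimes\Lambda,\tilde T\rangle$ and $\|\tilde T\|_1\le\beta^2\|T\|_1$. The two diagonal blocks of $Y$ are $T$ and $(\mathbf I\otimes V)\tilde T(\mathbf I\otimes V)$.

Since $0\preceq\tilde T\preceq C^{-1}\otimes\mathbf I$ and its rank is at most $B$, we have $\|\tilde T\|_F\le\beta\sqrt B$. Exactly $N^2/m$ of its entries have the same $\xi_i$ in row and column. By the Cauchy–Schwarz inequality, their total modulus is at most $\beta N\sqrt{B/m}\le N$.

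Apply Lemma 2 to each $\Omega\times\Omega$ block of $\tilde T$ and sum. Since $|Z_{ab}|\le1$, $d=\beta^2$ and $p>\beta^2$,

$$|\langle J\otimes\Lambda,T\rangle|\le(c_4+1)\|Y\|_1+N.\tag{23}$$

Together, (22) and (23) give

$$\frac{\|Y\|_1}{\|X\|_1}\ge\frac{2^{k/2}k^2/36-6}{8(c_4+2)}.$$

For large $r$, take the largest $k$ allowed by (20). Then $2^kk^9=\Theta(r)$ and $k=\Theta(\log r)$, so the right side has order $\sqrt r/\log^{5/2}r$. Proposition 1 and monotonicity in $n_T$ prove the theorem for these $r$. The finitely many remaining values are covered by $\kappa\ge1$ after decreasing $c_3$. $\square$
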